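\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hess}{\overline{\nabla}{}^2}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Direction-independent second-order conditions]{On direction-independent second-order optimality conditions for $C^{1,1}$ vector optimization problems}
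\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Second-order necessary conditions for $C^{1,1}$ vector optimization problems provide multipliers and second-order subgradients that depend on the critical direction. We determine when one multiplier and one limiting Hessian can serve all critical directions. Let $r$ be the dimension of the cone of Fritz John multipliers and $d$ the dimension of the critical cone modulo its lineality space. The gradients at a local weak efficient solution guarantee such a choice if and only if $2r+d\le 4$ or the critical cone has dimension at most one. Sufficiency rests on an extension of Yuan's lemma from quadratic forms to $C^{1,1}$ functions. Necessity shows that the classical second-order condition under linear independence and the theorem of Baccari and Trad both fail for $C^{1,1}$ data. We also obtain a characterization of Lorentz cones by limiting Hessians.
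\end{abstract}

\maketitle

\section{Introduction}

A second-order necessary condition takes its simplest form when it says that one matrix is copositive on the critical cone. For $C^2$ problems this form is valid when the multiplier is unique, for example under the linear independence constraint qualification (LICQ); see \cite{BS}. The Mangasarian--Fromovitz constraint qualification (MFCQ) is not enough \cite{Ani,Aru}. Baccari and Trad \cite{BT} recovered it when the multipliers form a bounded segment and the critical cone is the sum of a subspace and a ray. Their tool is Yuan's lemma \cite{Yuan}: if the maximum of two quadratic forms is nonnegative, then some convex combination of them is positive semidefinite. Chen and Yuan \cite{CY} treated three forms. Further single-multiplier results, all for $C^2$ data, can be found in \cite{AHRS,Hae,SX}.

For $C^{1,1}$ data the Hessian is replaced by a set. Conditions of this kind go back to Hiriart-Urruty, Strodiot and Nguyen \cite{HSN}; see \cite{AT,HKLT,HJT} for recent developments. In \cite[Theorem 3.7]{Tuy}, Tuyen considered vector problems with objectives $f_l$ and inequality constraints $g_i$. Under a second-order Abadie condition, he showed that for each critical direction $u$ at a local weak efficient solution $\bar x$ there are Karush--Kuhn--Tucker (KKT) multipliers $(\lambda,\mu)$ and limiting second-order subgradients $\xi^l\in\partial^2f_l(\bar x)(u)$, $\zeta^i\in\partial^2g_i(\bar x)(u)$ with
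\begin{equation}\label{eq:T}
\sum_l\lambda_l\langle\xi^l,u\rangle+\sum_i\mu_i\langle\zeta^i,u\rangle\ge0 .
\end{equation}
The subgradients may be taken to be limiting Hessians applied to $u$; see \eqref{eq:incl} below. Thus two objects in \eqref{eq:T} vary with $u$, the multiplier and the Hessians. When can both be fixed in advance? For one objective without constraints, Jensen's lemma from the theory of viscosity solutions \cite{CIL} shows that they can; see \cite{BDS} for related links between that theory and generalized Hessians. We know of no earlier answer even for two objectives without constraints. The usual proof of Yuan's lemma does not apply there, since it uses the convexity of the range of a pair of quadratic forms.

The purpose of this paper is to answer the question for every configuration of gradients. Let $\CC$ be the critical cone, $d$ its dimension modulo its lineality space, and $r$ the dimension of the cone of Fritz John multipliers. If
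\begin{equation}\label{eq:main}
\dim\CC\le1\qquad\text{or}\qquad 2r+d\le4,
\end{equation}
then one multiplier and one limiting Hessian, computed along a sequence common to all the data, serve all critical directions (Theorem \ref{thm:nec}). For any gradients violating \eqref{eq:main} there is a problem for which no choice works, even if each function may use its own element of the convexified generalized Hessian (Theorem \ref{thm:conv}). Both theorems come from a description of all closed convex cones on which Yuan's lemma holds for a given number of $C^{1,1}$ functions (Theorem \ref{thm:yuan}).

Section \ref{sec:pre} collects the notation and the known facts that we use. The results are stated and proved in Section \ref{sec:main}, and Section \ref{sec:con} contains closing comments.

\section{Preliminaries}\label{sec:pre}

We write $\B_\rho$ for the closed Euclidean ball of radius $\rho$ about the origin, $e_1,e_2,\dots$ for the standard basis, $\Sigma_N:=\{y\in\R^N_+:\sum_jy_j=1\}$ for the unit simplex, and $\Delta$ for the Laplacian. The symbol $\leqq$ denotes componentwise inequality. The letter $c$ denotes positive constants that may change from line to line.

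A symmetric matrix $B$ is \emph{copositive} on a cone $K$ if $\langle Bu,u\rangle\ge0$ for all $u\in K$. For a subspace $V$, let $\ind_VB$ be the largest dimension of a subspace of $V$ on which $B$ is negative definite. The matrices copositive on $K$ form a closed set, and so do those with $\ind_VB\le q$.

A mapping is of class $C^{1,1}$ if it has a locally Lipschitz derivative. For $y\in\R^N$, a mapping $h=(h_1,\dots,h_N)$ and a tuple of matrices $H=(H_1,\dots,H_N)$, put
$$h^y:=\sum_jy_jh_j,\qquad H^y:=\sum_jy_jH_j .$$

\begin{definition}
Let $h\colon\R^n\to\R^N$ be of class $C^{1,1}$. The set $\Hess h(x)$ of \emph{limiting Hessians} of $h$ at $x$ consists of all limits of $(\nabla^2h_1(x^i),\dots,\nabla^2h_N(x^i))$, where $x^i\to x$ and $\nabla h$ is differentiable at each $x^i$.
\end{definition}

By Rademacher's theorem, $\Hess h(x)$ is a nonempty compact set of tuples of symmetric matrices. The mapping $\Hess h$ is locally bounded and has closed graph. If $H\in\Hess h(x)$, then $H_j\in\Hess h_j(x)$ for each $j$. For a scalar function $\varphi$, the set $\conv\Hess\varphi(x)$ is the generalized Hessian of \cite{HSN}. The limiting second-order subdifferential $\partial^2\varphi(x)(u)=\partial\langle u,\nabla\varphi\rangle(x)$ used in \cite{Tuy} satisfies
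\begin{equation}\label{eq:incl}
\Hess\varphi(x)u\subset\partial^2\varphi(x)(u)\subset\conv\big(\Hess\varphi(x)u\big);
\end{equation}
see \cite[Theorem 13.52]{RW}. Hence the largest value of $\langle\xi,u\rangle$ over $\xi\in\partial^2\varphi(x)(u)$ is attained at $\xi=Bu$ for some $B\in\Hess\varphi(x)$.

For a closed convex cone $K$, put $\lin K:=K\cap(-K)$ and $d(K):=\dim K-\dim\lin K$.

\begin{definition}\label{def:lor}
A closed convex cone $K$ is of \emph{Lorentz type} if it is a subspace or if
$$K=\Big\{x\in\spn K: z_1(x)\ge\sqrt{z_2(x)^2+\dots+z_k(x)^2}\Big\}$$
for some $k\ge1$ and linear forms $z_1,\dots,z_k$ that are linearly independent on $\spn K$.
\end{definition}

Every closed convex cone with $d(K)\le2$ is of Lorentz type. A polyhedral cone with $d(K)\ge3$ is not.

We shall use three classical results.

\begin{lem}[{Jensen; see \cite[Lemma A.3]{CIL}}]\label{lem:jensen}
Let $x_0$ be a strict local minimizer of a $C^{1,1}$ function $\varphi$ on $\R^n$. In every neighborhood of $x_0$, the points that locally minimize $\varphi+\langle p,\cdot\rangle$ for some $p\in\R^n$ form a set of positive measure.
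\end{lem}

\begin{lem}[{Hoffman \cite{Hof}}]\label{lem:hof}
For every matrix $M$ there is $c>0$ such that $\dist(z,\{v:Mv\leqq b\})\le c\|(Mz-b)_+\|$ for all $z$ and all $b$ for which this set is nonempty.
\end{lem}

\begin{lem}[{John \cite{John}}]\label{lem:john}
The ellipsoid of least volume containing a convex body in $\R^k$ has $k+1$ affinely independent boundary points that belong to the body.
\end{lem}

\section{Main results}\label{sec:main}

We study the problem
\begin{equation}\label{VOP}\tag{VOP}
\min\nolimits_{\R^m_+}f(x)\quad\text{subject to}\quad x\in X:=\{x\in\R^n:g(x)\leqq0\},
\end{equation}
where $f\colon\R^n\to\R^m$ and $g\colon\R^n\to\R^p$ are of class $C^{1,1}$. A point $\bar x\in X$ is a \emph{local weak efficient solution} if no $x\in X$ near $\bar x$ satisfies $f_l(x)<f_l(\bar x)$ for all $l$. It is a \emph{local efficient solution} if no $x\in X$ near $\bar x$ satisfies $f(x)\leqq f(\bar x)$ and $f(x)\ne f(\bar x)$.

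The first two subsections deal with maxima of $C^{1,1}$ functions on an arbitrary closed convex cone. The third applies the results to \eqref{VOP}.

\subsection{Yuan's lemma for $C^{1,1}$ functions}

In this subsection $h\colon\R^n\to\R^N$ is any $C^{1,1}$ mapping and $F\subset\R^N$ is a nonempty polytope. We begin with an index estimate of the kind known for smooth problems \cite{Aru}.

\begin{lem}\label{lem:index}
Let $V\subset\R^n$ be a subspace and $\psi$ a polynomial. If $x_0\in V$ is a local minimizer of $\max_{y\in F}h^y+\psi$ on $V$, then there are $y\in F$ and $H\in\Hess h(x_0)$ such that
$$\ind_V\big(H^y+\nabla^2\psi(x_0)\big)\le\dim F .$$
\end{lem}

\begin{proof}
\emph{Case 1.} $F=\{y\}$. Put $\varphi:=h^y+\psi$ and write $x=x_0+v+z$ with $v\in V$, $z\in V^\perp$. For $x$ near $x_0$ we have $\varphi(x_0+v)\ge\varphi(x_0)$, and so
$$\varphi(x)\ge\varphi(x_0)+\langle\nabla\varphi(x_0),z\rangle-c(\|v\|+\|z\|)\|z\| .$$
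Hence, for each $\eps>0$ and a large enough $c_\eps$, the function
$$\varphi(x)-\langle\nabla\varphi(x_0),z\rangle+\eps\|v\|^2+c_\eps\|z\|^2$$
has a strict local minimum on $\R^n$ at $x_0$. By Lemma \ref{lem:jensen} and Rademacher's theorem, a linear perturbation of it has a local minimum at a point $x_\eps$ where $\nabla h$ is differentiable and $\|x_\eps-x_0\|<\eps$. Thus $\nabla^2\varphi(x_\eps)+2\eps\Id$ is positive semidefinite on $V$. Let $\eps\to0$ along a sequence for which the Hessians of $h$ at $x_\eps$ converge.

\emph{Case 2.} $F$ is arbitrary. For $\tau>0$ put
$$s_\tau(z):=\max_{y\in F}\Big\{\langle y,z\rangle-\frac\tau2\|y\|^2\Big\}.$$
This function differs from $\max_{y\in F}\langle y,z\rangle$ by at most $c\tau$. Let $x_\tau$ minimize $s_\tau\circ h+\psi+\sqrt\tau\|\cdot-x_0\|^2$ on a fixed small closed ball of $V$ about $x_0$. Comparison with $x_0$ gives $\sqrt\tau\|x_\tau-x_0\|^2\le c\tau$. So $x_\tau\to x_0$, and $x_\tau$ is a local minimizer on $V$ for small $\tau$.

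Let $y_\tau$ attain the maximum in $s_\tau(z_\tau)$, where $z_\tau:=h(x_\tau)$. Strong concavity gives
$$\langle y,z_\tau\rangle-\frac\tau2\|y\|^2\le s_\tau(z_\tau)-\frac\tau2\|y-y_\tau\|^2,\qquad y\in F.$$
If $\Pi$ is the orthogonal projection onto $\spn(F-F)$, it follows that
$$s_\tau(z)\le s_\tau(z_\tau)+\langle y_\tau,z-z_\tau\rangle+\frac1{2\tau}\|\Pi(z-z_\tau)\|^2,\qquad z\in\R^N .$$
Put $M_\tau:=\Pi\nabla h(x_\tau)$. Then $\Pi(h(x)-z_\tau)=M_\tau(x-x_\tau)+O(\|x-x_\tau\|^2)$. Therefore, for some $c_\tau$, the point $x_\tau$ is a local minimizer on $V$ of
$$h^{y_\tau}(x)+\psi(x)+\sqrt\tau\|x-x_0\|^2+\frac1\tau\|M_\tau(x-x_\tau)\|^2+c_\tau\|x-x_\tau\|^4 .$$
Case 1 gives $H(\tau)\in\Hess h(x_\tau)$ such that $H(\tau)^{y_\tau}+\nabla^2\psi(x_\tau)+2\sqrt\tau\,\Id$ is positive semidefinite on $V\cap\ker M_\tau$. Since $M_\tau$ has rank at most $\dim F$, the index of this matrix on $V$ is at most $\dim F$. Let $\tau\to0$ along a sequence for which $y_\tau$ and $H(\tau)$ converge.
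\end{proof}

For two functions, Lemma \ref{lem:index} allows one negative eigenvalue, whereas Yuan's lemma allows none. We shall remove it by strengthening the inequality $\max_yh^y\ge0$ in equal steps, halving the neighborhood at each step. The comparison function in the next proof is borrowed from the regularity theory of the obstacle problem \cite{Caf}.

\begin{lem}\label{lem:prop}
Let $K\subset\R^n$ be a closed cone, let $\rho,\eps,\kappa,T>0$, and let $\phi_t$, $t\in[0,T]$, be continuous functions on $K\cap\B_\rho$. Suppose that:
\begin{enumerate}[\rm(a)]
\item $\phi_0\ge0$, and $\phi_t(x)\ge\phi_s(x)-\kappa(t-s)\|x\|^2$ whenever $s\le t$;
\item if $x\in K$, $\|x\|<\rho$ and $\phi_t(x)<0$, then there is no $z\in K$ for which $x$ is a local minimizer of $\phi_t+\eps\|\cdot-z\|^2$ on $K$.
\end{enumerate}
Then $\phi_T\ge0$ on a neighborhood of $0$ in $K$.
\end{lem}

\begin{proof}
Choose an integer $k\ge1$ such that $\eta:=T/k$ satisfies $4\kappa\eta\le\eps$. Suppose that $\phi_s\ge0$ on $K\cap\B_R$, where $0<R\le\rho$ and $t:=s+\eta\le T$. We claim that $\phi_t\ge0$ on $K\cap\B_{R/2}$.

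If $\phi_t(z)<0$ for some $z\in K\cap\B_{R/2}$, then the minimum of $\phi_t+\eps\|\cdot-z\|^2$ over $K\cap\B_R$ is negative. At points of norm $R$ this function is at least $-\kappa\eta R^2+\eps R^2/4\ge0$. So the minimum is attained at a point $x$ with $\|x\|<R$ and $\phi_t(x)<0$, contrary to (b). This proves the claim. Applying it $k$ times gives $\phi_T\ge0$ on $K\cap\B_{2^{-k}\rho}$.
\end{proof}

\begin{thm}\label{thm:pos}
Let $K\subset\R^n$ be a closed convex cone. Suppose that $h(0)=0$, that $\nabla h^y(0)=0$ for all $y\in F$, and that
\begin{equation}\label{eq:low}
\max_{y\in F}h^y(u)\ge-o(\|u\|^2)\quad\text{as }u\to0,\ u\in K .
\end{equation}
\begin{enumerate}[\rm(i)]
\item There are $y\in F$ and $H\in\Hess h(0)$ with $\ind_{\lin K}H^y\le\max\{\dim F-1,0\}$.
\item There are $y\in F$ and $H\in\Hess h(0)$ such that $H^y$ is copositive on $K$, provided that one of the following holds:
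\begin{enumerate}[\rm(A)]
\item $\dim K\le1$;
\item $\dim F=0$ and $K$ is of Lorentz type;
\item $\dim F=1$ and $K$ is a subspace.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
The assertions are trivial for $K=\{0\}$, so let $K\neq\{0\}$. In each case below we suppose that the conclusion fails. The symmetric matrices violating it form an open set $\mathcal O$, which then contains $H^y$ for all $y\in F$ and $H\in\Hess h(0)$. Since $F$ is compact and $\Hess h$ is locally bounded with closed graph, there are $\eps,\rho>0$ such that
\begin{equation}\label{eq:O}
H^y+4\eps\Id\in\mathcal O\quad\text{for all }y\in F,\ x\in\B_\rho,\ H\in\Hess h(x).
\end{equation}
By \eqref{eq:low}, after decreasing $\rho$ we also have
\begin{equation}\label{eq:phi0}
\phi_0(x):=\max_{y\in F}h^y(x)+\eps\|x\|^2\ge0,\qquad x\in K\cap\B_\rho .
\end{equation}

\emph{Case 1.} Assertion (ii) under (A). Let $e\in K$ be a unit vector. By \eqref{eq:O}, $\langle\nabla^2h^y(x)e,e\rangle<-4\eps$ almost everywhere in $\B_\rho$. By Fubini's theorem,
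$$h^y(x+te)\le h^y(x)+t\langle\nabla h^y(x),e\rangle-2\eps t^2,\qquad 0\le t\le\rho/2,$$
for almost all $x\in\B_{\rho/2}$, and by continuity for $x=0$. So $h^y(te)\le-2\eps t^2$ for all $y\in F$, contrary to \eqref{eq:phi0}.

\emph{Case 2.} Assertion (ii) under (B), with $F=\{y\}$. Put $Q:=\|\cdot\|^2$ if $K$ is a subspace, and otherwise $Q:=z_1^2-z_2^2-\dots-z_k^2$ in the notation of Definition \ref{def:lor}. Then $Q\ge0$ on $K$, and the points of $K$ with $Q>0$ form a nonempty subset of the relative interior of $K$. The functions $\phi_t:=\phi_0-tQ$, $t\ge0$, satisfy (a) of Lemma \ref{lem:prop}.

Suppose that $x$, $z$ and $t$ violate (b). Since $\phi_t(x)<0\le\phi_0(x)$, we have $Q(x)>0$. Hence $x$ is a local minimizer of $\phi_t+\eps\|\cdot-z\|^2$ on $\spn K$. Lemma \ref{lem:index} gives $H\in\Hess h(x)$ with
$$\langle(H^y+4\eps\Id)u,u\rangle\ge2tQ(u)\ge0,\qquad u\in K,$$
contrary to \eqref{eq:O}. So (b) holds, and for every $T>0$ we get $\phi_0\ge TQ$ near $0$ in $K$. This is impossible for large $T$, because $\phi_0(x)\le c\|x\|^2$ with $c$ independent of $T$.

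\emph{Case 3.} Assertion (i). If $\dim F=0$, apply Case 2 to the cone $V:=\lin K$. Let $q:=\dim F\ge1$, so that $\mathcal O=\{B:\ind_VB\ge q\}$. Choose an affine function $\ell$ with $\ell(F)=[0,1]$. For $t\in[0,1]$ put
$$F_t:=\{y\in F:\ell(y)\ge t\},\qquad G_t:=\{y\in F:\ell(y)=t\},$$
$$\phi_t(x):=\max_{y\in F_t}h^y(x)+\eps\|x\|^2 .$$
Each $G_t$ is a nonempty polytope of dimension at most $q-1$. We check the hypotheses of Lemma \ref{lem:prop} on the cone $V$.

Let $s\le t$ and $y\in F_s$. By Lemma \ref{lem:hof} there is $y'\in F_t$ with $\|y-y'\|\le c(t-s)$. Then
$$|h^y(x)-h^{y'}(x)|=|\langle y-y',h(x)-\nabla h(0)x\rangle|\le c(t-s)\|x\|^2,\qquad x\in\B_\rho,$$
and (a) follows.

Next, let $x\in V\cap\B_\rho$ satisfy $\phi_t(x)<0$. If the linear function $y\mapsto h^y(x)$ attained its maximum over $F_t$ at a point with $\ell(y)>t$, that point would be a local, hence global, maximizer over $F$. This would give $\phi_t(x)=\phi_0(x)\ge0$. Therefore
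$$\phi_t=\max_{y\in G_t}h^y+\eps\|\cdot\|^2\quad\text{on }\{x\in V:\|x\|<\rho,\ \phi_t(x)<0\},$$
and this set is open in $V$. At a point $x$ violating (b), Lemma \ref{lem:index} applied to $G_t$ gives $y\in F$ and $H\in\Hess h(x)$ with $\ind_V(H^y+4\eps\Id)\le q-1$, contrary to \eqref{eq:O}. So (b) holds.

Lemma \ref{lem:prop} now yields $\phi_1\ge0$ near $0$ in $V$. As $F_1=G_1$, the origin is a local minimizer of $\max_{y\in G_1}h^y+2\eps\|\cdot\|^2$ on $V$. Lemma \ref{lem:index} again contradicts \eqref{eq:O}. This proves (i), which contains (ii) under (C).
\end{proof}

\begin{remark}
Take $F=\Sigma_N$ with $N\ge2$, and $K=\R^n$. By (i), if $N$ functions of class $C^{1,1}$ vanish at a common critical point and their maximum is nonnegative nearby, then a convex combination of their limiting Hessians has at most $N-2$ negative eigenvalues. For quadratic forms, the cases $N=2$ and $N=3$ are the theorems of Yuan \cite{Yuan} and of Chen and Yuan \cite{CY}.
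\end{remark}

\subsection{Superharmonic counterexamples}

We now show that the list (A)--(C) is complete. The obstruction is that a matrix with negative trace cannot be copositive on a cone containing an orthonormal basis.

For $k\ge2$, let $\FF_k$ be the space of $C^2$ functions $v$ on $\R^k\setminus\{0\}$ with $v(4x)=16v(x)$, extended by $v(0)=0$. Put $D:=\{x\in\R^k:1\le\|x\|\le4\}$. The Hessian of $v\in\FF_k$ is invariant under $x\mapsto4x$, so $v$ is of class $C^{1,1}$ and $\nabla v(0)=0$. If $\nabla v$ is differentiable at $0$, then $v(x)=\lim_{i\to\infty}16^iv(4^{-i}x)$ is a quadratic form. In all cases, therefore,
\begin{equation}\label{eq:hessF}
\Hess v(0)=\{\nabla^2v(x):x\in D\}.
\end{equation}

The proof of the next lemma is modeled on the duality proof of Runge's approximation theorem; see \cite{Lax}.

\begin{lem}\label{lem:runge}
Let $E$ be a nonempty relatively closed subset of $\R^k\setminus\{0\}$ such that $4E=E$, the set $\Omega:=\R^k\setminus(E\cup\{0\})$ is connected, and $E\subset\{x:\langle e,x\rangle\le0\}$ for a unit vector $e$. Suppose that some $v_0\in\FF_k$ satisfies $v_0>0$ and $\Delta v_0<0$ on $E$. Then there is $v\in\FF_k$ with $v>0$ on $E$ and $\Delta v<0$ on all of $\R^k\setminus\{0\}$.
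\end{lem}

\begin{proof}
Suppose not. Then the range of the linear map
$$\FF_k\to C(D)\times C(D\cap E),\qquad v\mapsto(-\Delta v,v),$$
misses the open convex cone of pairs of positive functions. By the Hahn--Banach and Riesz theorems, there are finite nonnegative measures $\sigma$ on $D$ and $\nu$ on $D\cap E$, not both zero, such that
\begin{equation}\label{eq:dual}
\int\Delta v\,d\sigma=\int v\,d\nu,\qquad v\in\FF_k .
\end{equation}
Let $\tilde\sigma$ be the sum of the images of $\sigma$ under the maps $x\mapsto4^ix$, $i\in\mathbb Z$. It is a locally finite measure on $\R^k\setminus\{0\}$, and $\tilde\sigma\ge\sigma$.

For $\chi\in C_c^\infty(\Omega)$, the function $v(x)=\sum_{i\in\mathbb Z}16^{-i}\chi(4^ix)$ belongs to $\FF_k$ and vanishes on $E$. So \eqref{eq:dual} gives $\int\Delta\chi\,d\tilde\sigma=0$. By Weyl's lemma, $\tilde\sigma$ has a harmonic density on $\Omega$.

Now put $\gamma:=1/k$ and $\theta(x):=\max\{\langle e,x\rangle,0\}/\|x\|$. The function $v=\|x\|^2\theta^{2+\gamma}$ belongs to $\FF_k$ and vanishes on $E$, and
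$$\Delta v=\theta^\gamma\big[(2+\gamma)(1+\gamma)-\gamma(k+2+\gamma)\theta^2\big]\ge(1+\gamma)\theta^\gamma .$$
By \eqref{eq:dual}, $\sigma$ vanishes on the open half-space $\{\langle e,x\rangle>0\}\subset\Omega$, and so does $\tilde\sigma$. Since $\Omega$ is connected, the harmonic density vanishes on $\Omega$. Thus $\sigma$ is concentrated on $E$. Taking $v=v_0$ in \eqref{eq:dual} now forces $\sigma=0$ and $\nu=0$, a contradiction.
\end{proof}

\begin{prop}\label{prop:neg}
Let $K\subset\R^n$ be a closed convex cone, and let $F\neq\emptyset$ be the intersection of $\Sigma_N$ with a linear subspace. Suppose that none of {\rm(A)--(C)} holds. Then there are $\delta>0$ and a $C^{1,1}$ mapping $w\colon\R^n\to\R^N$ with $w(0)=0$ and $\nabla w(0)=0$ such that:
\begin{enumerate}[\rm(i)]
\item $\max_{y\in F}w^y(u)\ge\delta\|u\|^2$ for all $u\in K$;
\item $\sum_jy_jB_j$ is not copositive on $K$ for any $y\in F$ and $B_j\in\conv\Hess w_j(0)$.
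\end{enumerate}
\end{prop}

\begin{proof}
It suffices to find $k\ge2$, a linear map $\pi\colon\R^n\to\R^k$, vectors $u^1,\dots,u^k\in K$ with $\pi u^\alpha=e_\alpha$, and functions $v_1,\dots,v_N\in\FF_k$ with the following properties:
\begin{enumerate}[(P1)]
\item $\max_{y\in F}\sum_jy_jv_j\ge0$ on $\pi(K)$;
\item each $v_j$ either is identically zero or satisfies $\Delta v_j<0$ on $D$, and each $y\in F$ has $y_j>0$ for some $j$ of the second kind.
\end{enumerate}
Indeed, put $w_j:=v_j\circ\pi+\delta\|\cdot\|^2$. Then (P1) gives (i). Since $\pi$ is onto, each $B_j\in\conv\Hess w_j(0)$ equals $\pi^TS_j\pi+2\delta\Id$ with $S_j\in\conv\Hess v_j(0)$. Hence
$$\sum_{\alpha=1}^k\Big\langle\sum_jy_jB_ju^\alpha,u^\alpha\Big\rangle=\sum_jy_j\tr S_j+2\delta\sum_{\alpha=1}^k\|u^\alpha\|^2 .$$
By (P2), \eqref{eq:hessF} and compactness, the first sum on the right is bounded above by a negative constant. So (ii) holds for small $\delta$.

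Since (A) fails, $\dim K\ge2$. We distinguish three cases.

\emph{Case 1.} $\dim F\ge2$. Here quadratic forms suffice, as in \cite{Ani,Aru}. Take $k=2$, linearly independent $u^1,u^2\in K$, and any $\pi$ with $\pi u^\alpha=e_\alpha$. Some affine image of $F$ in $\R^2$ contains the unit disc. As $F\subset\Sigma_N$, the affine map can be written on $F$ as $y\mapsto\sum_jy_jb_j$ with $b_j\in\R^2$. Put
$$v_j(x):=\big\langle b_j,(x_1^2-x_2^2,\,2x_1x_2)\big\rangle-\|x\|^2 .$$
Then $\Delta v_j=-4$. Property (P1) holds because $(x_1^2-x_2^2,2x_1x_2)$ has norm $\|x\|^2$.

\emph{Case 2.} $\dim F=1$. Then $K$ is not a subspace, so there is a linear form $\ell$ that is nonnegative on $K$ and positive at some $u^1\in K$. Take $u^2\in K$ independent of $u^1$. Choose $\pi\colon\R^n\to\R^2$ with $\pi u^\alpha=e_\alpha$ and $\ker\pi\subset\ker\ell$. Then $\pi(K)$ lies in a closed half-plane $Z$ bounded by a line through the origin. Consider the union of half-annuli
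$$E:=\{x\in Z:4^i\le\|x\|\le2\cdot4^i\text{ for some }i\in\mathbb Z\}.$$
Its complement in $\R^2\setminus\{0\}$ is connected. Let $\chi$ be a smooth function supported in $\{3/4<\|x\|<3\}$ and equal to $5-\|x\|^2$ near $\{1\le\|x\|\le2\}$. Then $v_0(x):=\sum_{i\in\mathbb Z}16^{-i}\chi(4^ix)$ satisfies $v_0>0$ and $\Delta v_0=-4$ on $E$. Let $v$ be given by Lemma \ref{lem:runge}. Since $E\cup\frac12E=Z\setminus\{0\}$,
\begin{equation}\label{eq:half}
\max\{v(x),v(2x)\}\ge0,\qquad x\in Z .
\end{equation}
The segment $F=[y',y'']$ is the intersection of a line with $\R^N_+$. So there are indices $j'$ and $j''$ with $y'_{j'}>0=y''_{j'}$ and $y''_{j''}>0=y'_{j''}$. Put $v_{j'}:=v$, $v_{j''}:=v(2\,\cdot)$, and $v_j:=0$ for the other indices. Then (P2) holds, and (P1) follows from \eqref{eq:half}.

\emph{Case 3.} $\dim F=0$. Then $K$ is not of Lorentz type, so $k:=d(K)\ge3$. Choose $\pi$ whose restriction to $\spn K$ maps onto $\R^k$ and has kernel $\lin K$. The cone $C:=\pi(K)$ is closed and pointed and has interior points. The ellipsoid of least volume containing a compact base of $C$ generates a cone $\widehat C\supset C$. There is a nondegenerate quadratic form $Q$ that is positive in the interior of $\widehat C$ and zero on its boundary. Since $K$ is not of Lorentz type, $\widehat C\ne C$. Put
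$$E:=(C\cap\bd\widehat C)\setminus\{0\}.$$
By Lemma \ref{lem:john}, $E$ contains a basis of $\R^k$. After composing $\pi$ with an invertible linear map, we may assume that $e_1,\dots,e_k\in E$, and we choose $u^\alpha\in K$ with $\pi u^\alpha=e_\alpha$. Then $\Delta Q=2\sum_\alpha Q(e_\alpha)=0$.

The set $\R^k\setminus(E\cup\{0\})$ is the union of the interior of $\widehat C$, the complement of $\widehat C$, and $(\bd\widehat C)\setminus C$. The first two sets are connected. The third lies in the closure of each of them, and it is nonempty because $\conv\bd\widehat C=\widehat C\ne C$. So the union is connected. The function
$$v_0(x):=\|x\|^2-T\,Q(x)^2/\|x\|^2$$
is positive on $E$. On $E$ we also have $\Delta v_0=2k-2T\|\nabla Q\|^2/\|x\|^2$, which is negative for large $T$. Let $v$ be given by Lemma \ref{lem:runge}. The compact set $\{x\in C\cap D:v(x)\le0\}$ misses $E$, so $Q>0$ on it. Hence $v+T'Q\ge0$ on $C\cap D$ for large $T'$, and by scaling on all of $C$. The functions $v_j:=v+T'Q$, $j=1,\dots,N$, satisfy (P1) and (P2).
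\end{proof}

\begin{thm}\label{thm:yuan}
Let $K\subset\R^n$ be a closed convex cone and $N\ge1$. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item whenever $h\colon\R^n\to\R^N$ is of class $C^{1,1}$, $h(0)=0$, $\nabla h(0)=0$, and $\max_jh_j\ge0$ near $0$ in $K$, there are $y\in\Sigma_N$ and $H\in\Hess h(0)$ such that $H^y$ is copositive on $K$;
\item $\dim K\le1$, or $N=1$ and $K$ is of Lorentz type, or $N=2$ and $K$ is a subspace.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:pos}(ii) and Proposition \ref{prop:neg} with $F=\Sigma_N$.
\end{proof}

\begin{remark}
For one $C^2$ function, assertion (i) is true on every cone. For one $C^{1,1}$ function, it characterizes the cones of Lorentz type.
\end{remark}

\subsection{Second-order optimality conditions}

Let $\bar x\in X$ and $I(\bar x):=\{i:g_i(\bar x)=0\}$. From now on, $h=(h_1,\dots,h_N)$ lists the functions $f_l-f_l(\bar x)$, $l=1,\dots,m$, followed by $g_i$, $i\in I(\bar x)$. We split $y\in\R^N$ accordingly as $y=(\lambda,\mu)$. With $A:=\nabla h(\bar x)$, put
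\begin{gather*}
\Lambda:=\{y\in\R^N_+:A^Ty=0\},\qquad \CC:=\{u\in\R^n:Au\leqq0\},\\
r:=\dim\Lambda,\qquad d:=d(\CC).
\end{gather*}
These objects depend only on $A$. The nonzero elements of $\Lambda$ are the Fritz John multipliers, and those with $\lambda\ne0$ are the KKT multipliers. When a KKT multiplier exists, $\CC$ is exactly the set of critical directions of \cite{Tuy}.

The \emph{Abadie constraint qualification} (ACQ) holds at $\bar x$ if the tangent cone to $X$ at $\bar x$ equals $\{u:\langle\nabla g_i(\bar x),u\rangle\le0,\ i\in I(\bar x)\}$. The \emph{metric subregularity constraint qualification} (MSCQ) holds if $\dist(x,X)\le c\max\{0,g_1(x),\dots,g_p(x)\}$ for $x$ near $\bar x$. The latter is satisfied under MFCQ and for affine constraints.

The next lemma is a uniform version of the usual linear programming argument behind second-order conditions; compare \cite{BS}.

\begin{lem}\label{lem:red}
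Let $\bar x=0$, and let $P\subset\R^N_+$ be a nonempty polytope such that $\max_{y\in P}h^y\ge0$ near $0$. Then $F:=P\cap\Lambda$ is nonempty, and $\max_{y\in F}h^y(u)\ge-c\|u\|^3$ for all $u\in\CC$ near $0$.
\end{lem}

\begin{proof}
The function $s(z):=\max_{y\in P}\langle y,z\rangle$ is sublinear, Lipschitz, and nondecreasing in each variable. From $s(h(tv))\ge0$ for small $t>0$ we get $s(Av)\ge0$ for all $v$. So $0\in A^TP$, that is, $F\ne\emptyset$. By linear programming duality,
$$\min_{v\in\R^n}s(b+Av)=\beta(b):=\max_{y\in F}\langle y,b\rangle,\qquad b\in\R^N .$$
The minimizers are the solutions of the system $\langle y,Av\rangle\le\beta(b)-\langle y,b\rangle$, where $y$ runs over the vertices of $P$. By Lemma \ref{lem:hof}, one of them satisfies $\|v\|\le c\|b\|$.

For small $u\in\CC$ take $b:=h(u)-Au$ and the corresponding $v$. Then $h(u)\leqq b$, $\|v\|\le c\|u\|^2$, and $h(u+v)=h(u)+Av+O(\|u\|^3)$. Therefore
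$$0\le s(h(u+v))\le s(b+Av)+c\|u\|^3=\max_{y\in F}h^y(u)+c\|u\|^3 .\qedhere$$
\end{proof}

\begin{thm}\label{thm:nec}
Let $\bar x$ be a local weak efficient solution of \eqref{VOP}.
\begin{enumerate}[\rm(i)]
\item There are $y\in\Lambda\setminus\{0\}$ and $H\in\Hess h(\bar x)$ with $\ind_{\ker A}H^y\le\max\{r-2,0\}$.
\item If $\dim\CC\le1$ or $2r+d\le4$, then there are $y\in\Lambda\setminus\{0\}$ and $H\in\Hess h(\bar x)$ such that
\begin{equation}\label{eq:U}
\langle H^yu,u\rangle\ge0\quad\text{for all }u\in\CC .
\end{equation}
\end{enumerate}
In both assertions $y=(\lambda,\mu)$ can be chosen with $\lambda\ne0$ if MSCQ holds at $\bar x$, or if $r=1$ and ACQ holds at $\bar x$.
\end{thm}

\begin{proof}
Assume that $\bar x=0$. Weak efficiency gives $\max_jh_j\ge0$ near $0$, so Lemma \ref{lem:red} applies with $P=\Sigma_N$.

If MSCQ holds, we choose $P$ differently. The locally Lipschitz function $\max_{l\le m}h_l$ is nonnegative near $0$ in $X$. Comparing $x$ with a nearest point of $X$, we find $\kappa>0$ such that
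$$\max_{l\le m}h_l(x)+\kappa\max\big(\{0\}\cup\{g_i(x):i\in I(\bar x)\}\big)\ge0$$
for all $x$ near $0$. So Lemma \ref{lem:red} applies with $P=\Sigma_m\times\{\mu:0\leqq\mu,\ \sum_i\mu_i\le\kappa\}$, and every point of this $P$ has $\lambda\neq0$.

In either case $P$ lies in an affine hyperplane that misses the origin. Hence $F=P\cap\Lambda$ satisfies $0\notin F$ and $\dim F\le r-1$. By Lemma \ref{lem:red}, Theorem \ref{thm:pos} applies with $K=\CC$. Since $\lin\CC=\ker A$, we obtain (i). If $\dim\CC\le1$, then (A) holds. If $2r+d\le4$, then either $r=1$ and $d\le2$, or $r=2$ and $d=0$, so (B) or (C) holds. This proves (ii).

Finally, under ACQ a KKT multiplier exists, by the first-order condition \cite[Theorem 3.6]{Tuy} and Motzkin's theorem of the alternative. If $r=1$, every nonzero element of $\Lambda$ is a positive multiple of it.
\end{proof}

\begin{remark}
When $\lambda\ne0$, conditions \eqref{eq:U} and \eqref{eq:incl} give \eqref{eq:T} for all critical directions, with one multiplier and with the subgradients $H_ju$, which are linear in $u$. For $r=1$ we need only ACQ, which is the case $u=0$ of the second-order Abadie condition of \cite{Tuy}. For $r\ge2$ we obtain $\lambda\ne0$ from MSCQ, and we do not claim it under the second-order Abadie condition alone.
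\end{remark}

\begin{cor}
The conclusion of Theorem \ref{thm:nec}{\rm(ii)} holds if $N\le2$, and also if $N=3$ and at most one of the gradients $\nabla h_j(\bar x)$ is zero. In particular, it holds for every unconstrained problem with two objectives.
\end{cor}

\begin{proof}
Let $J$ be the set of indices $j$ with $y_j>0$ for some $y\in\Lambda$. For $j\in J$ the gradient $\nabla h_j(\bar x)$ is orthogonal to $\CC$, so $d\le N-|J|$. Also $r\le|J|$, with equality only if $\nabla h_j(\bar x)=0$ for all $j\in J$. If $N\le3$ and $2r+d\ge5$, these inequalities force $N=3$ and $r=|J|\ge2$. Then at least two gradients vanish.
\end{proof}

We next show that no other condition on the gradients implies \eqref{eq:U}.

\begin{thm}\label{thm:conv}
Let $1\le m\le N$, and let $A$ be any $N\times n$ matrix for which $r\ge1$, $\dim\CC\ge2$ and $2r+d\ge5$. Then there is a problem \eqref{VOP} with $m$ objectives and $N-m$ constraints, all active at $\bar x=0$, such that:
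\begin{enumerate}[\rm(i)]
\item $\nabla h(0)=A$, and $\max_jh_j(x)\ge c\|x\|^2$ near $0$ for some $c>0$; in particular, $0$ is a local efficient solution;
\item $\sum_jy_jB_j$ is not copositive on $\CC$ for any $y\in\Lambda\setminus\{0\}$ and $B_j\in\conv\Hess h_j(0)$.
\end{enumerate}
\end{thm}

\begin{proof}
The polytope $F:=\Sigma_N\cap\ker A^T$ has dimension $r-1$. If $r=1$, then $d\ge3$, so the polyhedral cone $\CC$ is not of Lorentz type. If $r=2$, then $d\ge1$, so $\CC$ is not a subspace. Thus none of (A)--(C) holds for $K=\CC$. Take $w$ and $\delta$ from Proposition \ref{prop:neg}, and define $(f,g):=h$ by $h(x):=Ax+w(x)$. Then (ii) holds.

Suppose that $x$ is small and $\max_jh_j(x)<\frac\delta2\|x\|^2$. Then $x\neq0$ and $\|(Ax)_+\|\le c\|x\|^2$. By Lemma \ref{lem:hof} there is $u\in\CC$ with $\|x-u\|\le c\|x\|^2$. Since $\nabla w(0)=0$, we have $\|w(x)-w(u)\|\le c\|x\|^3$. Hence
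$$\max_jh_j(x)\ge\max_{y\in F}w^y(x)\ge\delta\|u\|^2-c\|x\|^3\ge\delta\|x\|^2-c\|x\|^3 ,$$
which is a contradiction for small $x$. This proves (i).
\end{proof}

\begin{example}\label{ex:licq}
The case $r=1$, $d=3$ already occurs for minimization over $\R^3_+$, where LICQ holds, and there it has an explicit instance. For $\delta\in(0,1)$ and $x\ne0$ put $s_i:=1+\delta-x_i/\|x\|$ and
$$f(x):=T(x_1x_2+x_2x_3+x_3x_1)+\|x\|^2\Big(\sum_{i=1}^3\log\frac1{s_i}-\frac34\log\frac1\delta\Big).$$
Then $f\in\FF_3$, and a computation in spherical coordinates gives
$$\Delta f=\sum_{i=1}^3\Big(1-\frac{2\delta+\delta^2}{s_i^2}+6\log\frac1{s_i}\Big)-\frac92\log\frac1\delta .$$
With $q:=\delta/s_i^2$, the $i$th summand is at most $3\log\frac1\delta+1+3\log q-2q\le3\log\frac1\delta+c$. At most one $s_i$ is below $1/4$, so two of the summands are at most $c$. Thus $\Delta f\le c-\frac32\log\frac1\delta$, with $c$ independent of $\delta$ and $T$. Also $f(e_i)=\frac14\log\frac1\delta-2\log(1+\delta)$.

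Fix $\delta$ so small that $\Delta f<0$ and $f(e_i)>0$. The form $x_1x_2+x_2x_3+x_3x_1$ is positive on $\R^3_+$ off the axes, so $f>0$ on $\R^3_+\setminus\{0\}$ for large $T$. The origin is then the unique minimizer, and its critical cone is $\R^3_+$. Every matrix in $\conv\Hess f(0)$ has negative trace, so none is copositive on $\R^3_+$.
\end{example}

\begin{example}\label{ex:bt}
Let $n=3$ and $m=1$, and let $A$ have the rows $e_3,-e_3,-e_3,-e_2$. Then MFCQ holds, the multipliers with $\lambda=1$ form a bounded segment, and $\CC=\{u:u_3=0,\ u_2\ge0\}$ is the sum of a line and a ray. For $C^2$ data, the theorem of Baccari and Trad \cite{BT} gives \eqref{eq:U} at a local minimizer with these gradients. Here $r=2$, $d=1$ and $\dim\CC=2$, so by Theorem \ref{thm:conv} their result does not extend to $C^{1,1}$ data.
\end{example}

\section{Conclusion}\label{sec:con}

Theorems \ref{thm:nec} and \ref{thm:conv} show that \eqref{eq:main} is the exact condition on the gradients under which the second-order necessary condition for \eqref{VOP} always holds with a Fritz John multiplier and a limiting Hessian independent of the critical direction. Under MSCQ the multiplier can be taken to be of KKT type. Yuan's lemma remains true for $C^{1,1}$ functions on subspaces, and it fails on half-spaces of dimension at least two. For arbitrary gradients, Theorem \ref{thm:nec}(i) still gives a multiplier and a limiting Hessian of index at most $\max\{r-2,0\}$ on $\ker A$. This bound is attained for $r=3$, by Theorem \ref{thm:conv} with $A=0$, $N=3$ and $n=2$. We have not determined whether it is attained for every $r$.

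\begin{thebibliography}{99}

\bibitem{AT} D.T.V. An, N.V. Tuyen, On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions, arXiv:2412.19557.

\bibitem{AHRS} R. Andreani, G. Haeser, M. da Rosa, T.P. Silveira, Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming, arXiv:2612.11373.

\bibitem{Ani} M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, SIAM J. Optim. 10 (2000), 1116--1135.

\bibitem{Aru} A.V. Arutyunov, Optimality Conditions: Abnormal and Degenerate Problems, Kluwer, Dordrecht, 2000.

\bibitem{BT} A. Baccari, A. Trad, On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints, SIAM J. Optim. 15 (2004), 394--408.

\bibitem{BDS} L. Barbet, A. Daniilidis, P. Soravia, Generalized Hessians of $C^{1,1}$-functions and second-order viscosity subjets, SIAM J. Optim. 20 (2010), 3040--3058.

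\bibitem{BS} J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

\bibitem{Caf} L.A. Caffarelli, The obstacle problem revisited, J. Fourier Anal. Appl. 4 (1998), 383--402.

\bibitem{CY} X. Chen, Y. Yuan, A note on quadratic forms, Math. Program. 86 (1999), 187--197.

\bibitem{CIL} M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{Hae} G. Haeser, An extension of Yuan's lemma and its applications in optimization, J. Optim. Theory Appl. 174 (2017), 641--649.

\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot, V.H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, Appl. Math. Optim. 11 (1984), 43--56.

\bibitem{Hof} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

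\bibitem{HKLT} N.Q. Huy, B.T. Kien, G.M. Lee, N.V. Tuyen, Second-order optimality conditions for multiobjective optimization problems with constraints, arXiv:1909.09795.

\bibitem{HJT} L.T.T. Huyen, L. Jiao, N.V. Tuyen, Second-order optimality conditions for $C^{1,1}$ sparsity constrained optimization problems via disjunctive programming, arXiv:2611.09146.

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187--204.

\bibitem{Lax} P.D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, Comm. Pure Appl. Math. 9 (1956), 747--766.

\bibitem{RW} R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

\bibitem{SX} M. Song, Y. Xia, Polyak's convexity theorem, Yuan's lemma and S-lemma: extensions and applications, arXiv:2108.08517.

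\bibitem{Tuy} N.V. Tuyen, On second-order Karush--Kuhn--Tucker optimality conditions for $C^{1,1}$ vector optimization problems, arXiv:2503.00927.

\bibitem{Yuan} Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, Math. Program. 47 (1990), 53--63.

\end{thebibliography}
\end{document}
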